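# Which Operators Are Diagonals of Semimonotone Operators?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existence theorems for quasi-equilibrium problems with trifunctions are applied to operators $A(u)=T(u,u)$, where $T$ is monotone in one variable and completely continuous in the other. We ask which operators have this form on a bounded closed convex subset of a separable reflexive Banach space. A bounded operator with compact convex values is the diagonal of a jointly upper semicontinuous $T$ of this kind if and only if it is pseudomonotone and satisfies a stability condition. The condition holds for all bounded continuous operators of class $(S)_+$, and for all pseudomonotone operators on the whole space whose derivative is uniformly continuous on bounded sets. It fails for a pseudomonotone operator of class $C^\infty$ that is Lipschitz on bounded sets.

*Keywords:* Semimonotone operator, pseudomonotone operator, trifunction, equilibrium problem.

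*2020 Mathematics Subject Classification:* 47H05, 47J20.

## 1. Introduction

Let $V$ be a real reflexive Banach space, $C\subseteq V$ a nonempty closed convex set and $A:C\to 2^{V^*}$. We write $s(Q,h)=\sup_{f\in Q}\langle f,h\rangle$ for $Q\subseteq V^*$. The variational inequality governed by $A$ is

$$\text{find } \bar u\in C \text{ such that } s(A(\bar u),v-\bar u)\ge 0 \text{ for every } v\in C. \tag{1}$$

Suppose that $A(u)=T(u,u)$ for an operator $T$ of two variables. Then (1) has a dual problem of Minty type:

$$\text{find } \bar u\in C \text{ such that } s(T(v,\bar u),v-\bar u)\ge 0 \text{ for every } v\in C. \tag{2}$$

Operators that are monotone in one variable and suitably compact in the other go back to Leray and Lions [14] and to Browder (see [4]). For the corresponding variational inequalities, see Chen [6] and Kassay and Kolumbán [11].

Inoan and Kolumbán [10] placed (1) and (2) in a duality theory for quasi-equilibrium problems, through the trifunction $F(u,v,w)=s(T(w,u),v-u)$. Their theorem on hemivariational inequalities makes the following assumptions on $T$, for all $u,v\in C$. We keep their labels.

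- **(C1)** $s(T(v,u),v-u)\ge s(T(u,u),v-u)$.
- **(C6)** $t\mapsto T(u+t(v-u),u)$, $t\in[0,1]$, is upper semicontinuous at $0$.
- **(C7)** $T(v,\cdot)$ is upper semicontinuous.
- **(C8)** $T(v,u)$ is compact.

Here $C$ has the weak topology and $V^*$ the norm topology, and (C6) is written in the form used in the proof of [10, Theorem 4.1]. Condition (C1) says that the trifunction $F$ is monotone. It is weaker than monotonicity of $T(\cdot,u)$.

In these works $T$ is part of the data, although problem (1) involves only its diagonal. We study the inverse question: *which operators $A$ are diagonals of such operators $T$?* In the following examples $\Omega\subset\mathbb R^N$ is bounded and open, and $V=H^1_0(\Omega)$.

**Example 1.1.** Let $\langle Au,h\rangle=\int_\Omega a(u)\nabla u\cdot\nabla h$, with $a\ge0$ bounded and continuous. We can take $\langle T(v,u),h\rangle=\int_\Omega a(u)\nabla v\cdot\nabla h$. This $T$ is monotone in $v$. It is also *jointly* continuous: $v_n\to v$ and $u_n\rightharpoonup u$ imply $T(v_n,u_n)\to T(v,u)$.

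**Example 1.2.** Let $\langle Au,h\rangle=\int_\Omega\nabla u\cdot\nabla h+\int_\Omega b(\nabla u)h$, with $b$ continuous and of at most linear growth. In general the second term is neither monotone nor completely continuous, and the formula suggests no $T$. By Theorem 4.1 below, one exists on every ball.

Our main result, Theorem 3.3, assumes that $V$ is separable, that $C$ and $A(C)$ are bounded, and that $A$ has compact convex values. It characterizes the diagonals of jointly upper semicontinuous, compact-valued operators on $V\times C$ that are monotone in the first variable. It also shows that replacing monotonicity by (C1) on $V\times C$ produces no further diagonals. For single-valued pseudomonotone operators that are continuous on segments, Theorem 3.4 gives the corresponding criterion for (C1) and (C6)–(C8) on $C\times C$.

That semimonotone operators are pseudomonotone in the sense of Brézis [3] is classical. Steck [16] separated pseudomonotonicity from Ky Fan hemicontinuity. Kasyanov [12] recently studied the sums of a monotone and a completely continuous operator. He showed that they have semibounded variation, and he separated both of these classes from the pseudomonotone one. We know of no earlier intrinsic description of the diagonals considered here.

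The construction draws on several known ideas. These are the representation of monotone operators by skew-symmetric saddle functions (Krauss [13]) and by convex functions (Fitzpatrick [8]; see Visintin [18] for nonmonotone operators), and the averaging procedures of Ghoussoub [9] and of Bauschke and Wang [2]. The passage to the limit is in the manner of Mosco [15]. The additional difficulty is that the monotone operator must pass exactly through $\{u\}\times A(u)$ and depend weakly continuously on $u$, although $A(u)$ does not.

Section 2 introduces the stability condition and the lemmas behind the construction. The two characterizations are proved in Section 3. Section 4 verifies the condition for two classes of operators and gives a counterexample.

## 2. Definitions and auxiliary results

Throughout, $V$ is a real separable reflexive Banach space and $C\subseteq V$ is nonempty, bounded, closed and convex, with diameter $D$. The operator $A:C\to2^{V^*}$ has nonempty, convex, norm-compact values, and $\|\xi\|\le M$ for all $\xi\in A(C)$. All set-valued mappings have nonempty values. Unless otherwise stated, $C$ carries the weak topology.

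Our characterizations are unaffected by an equivalent renorming. By [1], [17], we may therefore assume that $V$ and $V^*$ are locally uniformly convex. Both squared norms are then strictly convex, and both spaces have the *Kadec–Klee property*: weak convergence together with convergence of the norms implies norm convergence. The derivative $J:V\to V^*$ of $\frac12\|\cdot\|^2$ is monotone and norm continuous.

Fix a dense sequence $(\ell_i)_{i\ge1}$ in the unit ball of $V^*$ and put
$$Lz=\sum_i2^{-i}\langle\ell_i,z\rangle\ell_i,\qquad |z|=\langle Lz,z\rangle^{1/2}.$$
The operator $L$ is compact and is the derivative of $\frac12|\cdot|^2$. The norm $|\cdot|$ satisfies $|z|\le\|z\|$ and induces the weak topology on bounded sets.

**Definition 2.1.** The *relaxed graph* $\Sigma$ of $A$ is the closure of
$$\{(w,\xi,\langle\xi,w\rangle): w\in C,\ \xi\in A(w)\}$$
in $V\times V^*\times\mathbb R$, for the weak topologies. The *defect* of $\sigma=(w,\xi,a)\in\Sigma$ is $\delta(\sigma)=a-\langle\xi,w\rangle$.

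The space $\Sigma$ is compact and metrizable. Each $\sigma\in\Sigma$ thus has a *generating sequence*:
$$y_m\rightharpoonup w,\qquad \eta_m\in A(y_m),\qquad \eta_m\rightharpoonup\xi,\qquad \langle\eta_m,y_m-w\rangle\to\delta(\sigma).$$

**Definition 2.2.** (a) $A$ is *pseudomonotone* iff $\delta\ge0$ on $\Sigma$, and $\delta(w,\xi,a)=0$ implies $\xi\in A(w)$.

(b) $A$ is *stable* at $u\in C$ iff, for every sequence $\sigma_n=(w_n,\xi_n,a_n)$ in $\Sigma$,
$$\|w_n-u\|\to0 \text{ and } \delta(\sigma_n)\to0\quad\text{imply}\quad \operatorname{dist}(\xi_n,A(u))\to0 .$$

Part (a) restates the generalized pseudomonotonicity of Browder and Hess [5]. For a single-valued operator on $V$ that is bounded on bounded sets, (a) on every ball is Brézis pseudomonotonicity. Passing to subsequences, we see that (a) implies
$$\liminf_n\langle\eta_n,y_n-y\rangle\ge0\quad\text{whenever } y_n\rightharpoonup y \text{ in } C \text{ and } \eta_n\in A(y_n). \tag{3}$$
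Part (b) extends norm upper semicontinuity of $A$ to the points of the relaxed graph with small defect.

**Definition 2.3.** Let $T:V\times C\to2^{V^*}$ have compact values. It is *jointly upper semicontinuous* at $(v,u)$ iff $v_n\to v$, $u_n\rightharpoonup u$ and $f_n\in T(v_n,u_n)$ imply $\operatorname{dist}(f_n,T(v,u))\to0$.

The operator $A$ is *continuously semimonotone* iff there is such a $T$, jointly upper semicontinuous everywhere, for which $T(u,u)=A(u)$ and $T(\cdot,u)$ is monotone for every $u\in C$.

For $v\in V$ and $u\in C$, put
$$g(v,u)=\max\{\langle\xi,v\rangle-a:(u,\xi,a)\in\Sigma\}.$$
Then $g(v,u)\ge s(A(u),v-u)$. Since $\Sigma$ is compact, $g(v,\cdot)$ is upper semicontinuous.

**Lemma 2.4.** *Let $v\in V$ and $w\in C$. Let $Q:C\to2^{V^*}$ have compact values and be weak-to-norm upper semicontinuous at $w$. If $s(Q(y),v-y)\ge s(A(y),v-y)$ for all $y\in C$, then $g(v,w)\le s(Q(w),v-w)$.*

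*Proof.* Let $(y_m,\eta_m)$ generate $(w,\xi,a)\in\Sigma$. Choose $f_m\in Q(y_m)$ with $\langle\eta_m,v-y_m\rangle\le\langle f_m,v-y_m\rangle$. A subsequence of $(f_m)$ converges in norm to some $f\in Q(w)$. In the limit, $\langle\xi,v\rangle-a\le\langle f,v-w\rangle$. $\square$

From now on, $w,\xi,a$ denote the coordinates of $\sigma\in\Sigma$, also under integral signs. Fix a norm-dense sequence $(c_j)_{j\ge1}$ in $C$. The next lemma provides a penalty for using the point $\sigma$ when the second variable of $T$ is $u$.

**Lemma 2.5.** *Let $A$ be pseudomonotone. There is a bounded lower semicontinuous function $p:\Sigma\times C\to[0,\infty[$ such that:*

- (i) *$p(\sigma,\cdot)$ is continuous and $p(\sigma,w)=0$;*
- (ii) *$p(\sigma,u)+a-\langle\xi,u\rangle-\langle\eta,w-u\rangle\ge|u-w|$ for all $u\in C$ and $\eta\in A(u)$;*
- (iii) *$\|w-c_j\|\le\|y-c_j\|+2^jp(\sigma,u)$ for all $j$ and all $u,y\in C$ with $|y-w|\le2|u-w|$.*

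*Proof.* For $y\in C$ define
$$k(\sigma,y)=\big(s(A(y),w-y)+\langle\xi,y\rangle-a\big)^++\sum_j2^{-j}\big(\|w-c_j\|-\|y-c_j\|\big)^+ .$$
This function is bounded, and it is lower semicontinuous in $\sigma$. If $y_n\rightharpoonup w$, then $k(\sigma,y_n)\to0$. For the first term this follows from (3) and $\delta(\sigma)\ge0$. For the series it follows from the weak lower semicontinuity of the norm. In particular, $k(\sigma,w)=0$.

For $r\ge0$ put
$$\omega(\sigma,r)=\sup_{y\in C}\,k(\sigma,y)\min\Big\{1,\frac{2r}{|y-w|}\Big\},\qquad p(\sigma,u)=|u-w|+\omega(\sigma,|u-w|),$$
where the term with $y=w$ is understood to be $0$. For fixed $y$ and $r=|u-w|$, the term under the supremum is a nonnegative function of $(\sigma,u)$. It is lower semicontinuous on the open set $\{w\ne y\}$ and vanishes elsewhere. Hence it is lower semicontinuous, and so is $p$.

The function $\omega(\sigma,\cdot)$ is nondecreasing, and $\omega(\sigma,tr)\le t\,\omega(\sigma,r)$ for $t\ge1$. It is therefore continuous on $]0,\infty[$. Given $\varepsilon>0$, choose $r_0>0$ such that $k(\sigma,y)\le\varepsilon$ for $|y-w|\le r_0$. Then
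$$\omega(\sigma,r)\le\max\{\varepsilon,\ (2r/r_0)\sup k\},$$
which gives continuity at $0$. This proves (i).

If $|y-w|\le2|u-w|$, then $p(\sigma,u)\ge|u-w|+k(\sigma,y)$. This gives (iii), and the choice $y=u$ gives (ii). $\square$

Let $\mathcal P$ be the set of Borel probability measures on $\Sigma$. It is convex, and it is compact and metrizable in the weak\* topology. Since $V$ and $V^*$ are separable, their weak and norm Borel sets coincide. Thus $\delta$ is a Borel function, and the Bochner integrals
$$x_\mu=\int w\,d\mu\in C,\qquad \xi_\mu=\int\xi\,d\mu$$
exist for $\mu\in\mathcal P$. They are affine and weakly continuous functions of $\mu$, and $\|\xi_\mu\|\le M$.

A measure may have its barycentre near $u$ without being concentrated near $u$. The following estimate rules this out in the limit when the penalty tends to zero.

**Lemma 2.6.** *Let $p$ be as in Lemma 2.5. For $\mu\in\mathcal P$, $u,u'\in C$, $j\ge1$ and $\varepsilon>0$,*
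$$\int\|w-u\|\,d\mu\le\varepsilon D+\frac2{\varepsilon^2}\Big(\|x_\mu-u\|+2\|u-c_j\|+2^j\int p(\sigma,u')\,d\mu\Big).$$

*Proof.* Put $r(\sigma)=|w-u'|$, $q(\sigma)=\|w-u\|$ and
$$m(\sigma)=\mu\{r\le r(\sigma)\},\qquad m_-(\sigma)=\mu\{r<r(\sigma)\},$$
$$e(\sigma)=\|x_\mu-u\|+2\|u-c_j\|+2^jp(\sigma,u').$$
We claim that
$$m(\sigma)q(\sigma)\le e(\sigma)+\int_{\{r>r(\sigma)\}}q\,d\mu. \tag{4}$$
We may suppose that $m(\sigma)>0$. Let $y\in C$ be the $\mu$-average of the first coordinate over $\{r\le r(\sigma)\}$. Then $|y-u'|\le r(\sigma)$, so $|y-w|\le2|u'-w|$. Lemma 2.5(iii) gives
$$q(\sigma)\le\|y-u\|+2\|u-c_j\|+2^jp(\sigma,u').$$
Splitting the integral that defines $x_\mu-u$, we also have
$$m(\sigma)\|y-u\|\le\|x_\mu-u\|+\int_{\{r>r(\sigma)\}}q\,d\mu.$$
Since $m\le1$, these two inequalities give (4).

For a set $B=\{r<t\}$, split $B\times B$ into the pairs with $r(\sigma')\le r(\sigma)$ and those with $r(\sigma)<r(\sigma')$. This shows that $\int_B(m+m_-)\,d\mu=\mu(B)^2$. Now multiply (4) by $m+m_-\le2$ and integrate. Fubini's theorem yields
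$$\int(m+m_-)\,m\,q\,d\mu\le2\int e\,d\mu+\int m_-^2\,q\,d\mu.$$
As $m_-\le m$, we obtain $\int m^2q\,d\mu\le2\int e\,d\mu$.

Finally, $\mu\{m\le\varepsilon\}\le\varepsilon$, because $m$ is the distribution function of $r$ evaluated at $r$. Hence $\int q\,d\mu\le\varepsilon D+\varepsilon^{-2}\int m^2q\,d\mu$, and the estimate follows. $\square$

We also need Ky Fan's inequality.

**Lemma 2.7** ([7]). *Let $X$ be a nonempty compact convex subset of a Hausdorff topological vector space. Let $\Phi:X\times X\to\mathbb R$ vanish on the diagonal, be upper semicontinuous in the first variable and be convex in the second. Then there is $\bar x\in X$ with $\Phi(\bar x,y)\ge0$ for all $y\in X$.*

## 3. Main result

Under the standing assumptions of Section 2, we consider the conditions:

- **(H1)** $A$ is pseudomonotone.
- **(H2)** $A$ is stable at every point of $C$.

**Proposition 3.1.** *Let $T:V\times C\to2^{V^*}$ have compact values, be jointly upper semicontinuous, and satisfy (C1) for all $v\in V$ and $u\in C$. If $T(u,u)=A(u)$ on $C$, then (H1) and (H2) hold.*

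*Proof.* Lemma 2.4, applied with $v=w+th$, gives
$$t\langle\xi,h\rangle-\delta(\sigma)\le t\,s(T(w+th,w),h)\qquad(\sigma\in\Sigma,\ h\in V,\ t\ge0). \tag{5}$$
The choice $t=0$ shows that $\delta\ge0$. If $\delta(\sigma)=0$, divide by $t$ and let $t\downarrow0$. We get $\langle\xi,h\rangle\le s(A(w),h)$ for all $h$, so $\xi\in A(w)$. This is (H1).

Now let $\|w_n-u\|\to0$ and $\delta(\sigma_n)\to0$. By separation and reflexivity, there are $h_n\in V$ with $\|h_n\|\le1$ and
$$\operatorname{dist}(\xi_n,A(u))=\langle\xi_n,h_n\rangle-s(A(u),h_n).$$
Take $t_n=\sqrt{\delta(\sigma_n)}+1/n$ in (5). Then
$$\operatorname{dist}(\xi_n,A(u))\le t_n+s(T(w_n+t_nh_n,w_n),h_n)-s(A(u),h_n).$$
By joint upper semicontinuity at $(u,u)$, the upper limit of the right-hand side is at most $0$. $\square$

**Proposition 3.2.** *Suppose that (H1) holds. There is an operator $T_0:V\times C\to2^{V^*}$, bounded on bounded sets, with the following properties.*

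- (i) *$T_0(u,u)=A(u)$, and $T_0(v,u)$ is a singleton if $v\ne u$.*
- (ii) *$T_0(\cdot,u)$ is monotone for every $u\in C$.*
- (iii) *$T_0$ is jointly upper semicontinuous at every $(v,u)$ with $v\ne u$.*
- (iv) *If $v_n\to u$, $u_n\rightharpoonup u$ and $f_n\in T_0(v_n,u_n)$, then every weak cluster point of $(f_n)$ lies in $A(u)$.*
- (v) *If $A$ is stable at $u$, then $T_0$ is jointly upper semicontinuous at $(u,u)$.*

*Proof.* For $v\in V$, $u\in C$ and $\mu,\nu\in\mathcal P$, define
$$H_u(\mu)=\int\big(a+p(\sigma,u)\big)\,d\mu,$$
$$E_{v,u}(\mu)=H_u(\mu)+\|v-x_\mu\|^2-2\langle\xi_\mu,v\rangle+|v-u|^2\|\xi_\mu\|^2,$$
$$\Phi_{v,u}(\mu,\nu)=E_{v,u}(\nu)-E_{v,u}(\mu)+\langle\xi_\nu,x_\mu\rangle-\langle\xi_\mu,x_\nu\rangle.$$
For fixed $\mu$, the function $u\mapsto H_u(\mu)$ is continuous, by Lemma 2.5(i) and dominated convergence. The function $(\mu,u)\mapsto\int p(\sigma,u)\,d\mu$ is lower semicontinuous. Indeed, $p$ is bounded and lower semicontinuous, and the product of $\mu$ with the Dirac measure at $u$ depends continuously on $(\mu,u)$.

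Thus $E_{v,u}$ is convex and lower semicontinuous. By Lemma 2.7, the equilibrium problem
$$\text{find }\mu\in\mathcal P\text{ such that }\Phi_{v,u}(\mu,\nu)\ge0\text{ for every }\nu\in\mathcal P$$
has a nonempty solution set $S(v,u)$. We put
$$T_0(v,u)=\big\{\xi_\mu+J(v-x_\mu)+(M^2-\|\xi_\mu\|^2)\,L(v-u):\ \mu\in S(v,u)\big\}. \tag{6}$$
This operator is bounded on bounded sets.

*Proof of (i).* Let $\mu,\nu\in S(v,u)$ and $\theta=(\mu+\nu)/2$. The bilinear terms cancel in the sum
$$0\le\Phi_{v,u}(\mu,\theta)+\Phi_{v,u}(\nu,\theta)=2E_{v,u}(\theta)-E_{v,u}(\mu)-E_{v,u}(\nu).$$
If $v\neq u$, strict convexity of the squared norms gives $x_\mu=x_\nu$ and $\xi_\mu=\xi_\nu$. So $T_0(v,u)$ is a singleton.

Now let $v=u$. For $\eta\in A(u)$, let $\nu_\eta$ be the Dirac measure at $(u,\eta,\langle\eta,u\rangle)$. Then $E_{u,u}(\nu_\eta)=-\langle\eta,u\rangle$, and for every $\mu\in\mathcal P$,
$$\Phi_{u,u}(\nu_\eta,\mu)=\|u-x_\mu\|^2+\int\big(p(\sigma,u)+a-\langle\xi,u\rangle-\langle\eta,w-u\rangle\big)\,d\mu. \tag{7}$$
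By Lemma 2.5(ii), the integrand is at least $|u-w|$. Hence $\nu_\eta\in S(u,u)$, and so $\eta\in T_0(u,u)$.

Conversely, let $\mu\in S(u,u)$. Since $\Phi_{u,u}$ is skew-symmetric, the left-hand side of (7) is nonpositive. Thus the integrand vanishes and $w=u$ for $\mu$-almost every $\sigma$. Where $w=u$, the integrand equals $\delta(\sigma)$. By (H1),
$$\mu\text{ is carried by }\Sigma_u=\{(u,\eta,\langle\eta,u\rangle):\eta\in A(u)\}. \tag{8}$$
Consequently $x_\mu=u$ and $\xi_\mu\in A(u)$. This proves $T_0(u,u)=A(u)$.

*Proof of (ii).* Let $\mu\in S(v,u)$ and $\mu'\in S(v',u)$. Write $x,\xi$ and $x',\xi'$ for their barycentres, and $f,f'$ for the corresponding elements in (6). Put
$$\lambda=|v-u|^2,\quad\lambda'=|v'-u|^2,\quad\beta=M^2-\|\xi\|^2,\quad\beta'=M^2-\|\xi'\|^2.$$
Test the problem for $\mu$ with $\mu+t(\mu'-\mu)$. Use convexity of the squared dual norm, divide by $t$, and let $t\downarrow0$. This gives
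$$\begin{aligned}0\le{}&H_u(\mu')-H_u(\mu)+2\langle J(v-x),x-x'\rangle+2\langle\xi-\xi',v\rangle\\&+\lambda(\beta-\beta')+\langle\xi',x\rangle-\langle\xi,x'\rangle.\end{aligned}$$
Adding the same inequality with the roles exchanged, we obtain
$$0\le2\langle J(v-x)-J(v'-x'),x-x'\rangle+2\langle\xi-\xi',v-v'\rangle+(\lambda-\lambda')(\beta-\beta'). \tag{9}$$
By monotonicity of $J$, the first term does not decrease when $x-x'$ is replaced by $v-v'$. By convexity of $|\cdot|^2$,
$$2\langle L(v'-u),v-v'\rangle\le\lambda-\lambda'\le2\langle L(v-u),v-v'\rangle.$$
Since $\beta,\beta'\ge0$, the last term of (9) is at most $2\langle\beta L(v-u)-\beta'L(v'-u),v-v'\rangle$. Hence $\langle f-f',v-v'\rangle\ge0$.

*Proof of (iii) and (iv).* Let $v_n\to v$ and $u_n\rightharpoonup u$, and let $f_n\in T_0(v_n,u_n)$ correspond to $\mu_n\in S(v_n,u_n)$. For (iii)–(v) it suffices to show that every subsequence has a further subsequence with the required behaviour. We may therefore assume that $\mu_n\to\mu$ in $\mathcal P$.

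For each fixed $\nu$ we have $E_{v_n,u_n}(\nu)\to E_{v,u}(\nu)$. The inequality $\Phi_{v_n,u_n}(\mu_n,\nu)\ge0$ thus gives
$$\limsup_nE_{v_n,u_n}(\mu_n)\le E_{v,u}(\nu)+\langle\xi_\nu,x_\mu\rangle-\langle\xi_\mu,x_\nu\rangle. \tag{10}$$
In $E_{v_n,u_n}(\mu_n)$, the terms $\int a\,d\mu_n$ and $\langle\xi_{\mu_n},v_n\rangle$ converge to their values at $(\mu,v,u)$. Each of the other three terms,
$$\int p(\sigma,u_n)\,d\mu_n,\qquad\|v_n-x_{\mu_n}\|^2,\qquad|v_n-u_n|^2\|\xi_{\mu_n}\|^2, \tag{11}$$
has lower limit at least its value at $(\mu,v,u)$. So (10) shows that $\mu\in S(v,u)$. Taking $\nu=\mu$ in (10), we see that each term in (11) in fact converges to that value.

The Kadec–Klee property of $V$ now gives $x_{\mu_n}\to x_\mu$ in norm. Hence $J(v_n-x_{\mu_n})\to J(v-x_\mu)$. Also $L(v_n-u_n)\to L(v-u)$, because $L$ is compact.

If $v\ne u$, the Kadec–Klee property of $V^*$ gives $\xi_{\mu_n}\to\xi_\mu$ in norm. By (6), this proves (iii).

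If $v=u$, then (8) applies, and
$$\|x_{\mu_n}-u\|\to0,\qquad\int p(\sigma,u_n)\,d\mu_n\to0,\qquad\|f_n-\xi_{\mu_n}\|\to0. \tag{12}$$
Since $\xi_{\mu_n}\rightharpoonup\xi_\mu\in A(u)$, this proves (iv).

*Proof of (v).* We continue with the case $v=u$. Lemma 2.6 with $u'=u_n$, together with (12), gives
$$\limsup_n\int\|w-u\|\,d\mu_n\le\varepsilon D+4\varepsilon^{-2}\|u-c_j\|$$
for all $j$ and all $\varepsilon>0$. Therefore $\int\|w-u\|\,d\mu_n\to0$.

The function $a-\langle\xi,u\rangle$ is continuous on $\Sigma$ and vanishes on $\Sigma_u$. By (8),
$$0\le\int\delta\,d\mu_n\le\int\big(a-\langle\xi,u\rangle\big)\,d\mu_n+M\int\|w-u\|\,d\mu_n\to0.$$

Let $\varepsilon>0$. By stability at $u$, there is $\gamma>0$ such that $\operatorname{dist}(\xi,A(u))\le\varepsilon$ whenever $\|w-u\|+\delta(\sigma)\le\gamma$. On all of $\Sigma$ this distance is at most $2M$. Jensen's inequality gives
$$\operatorname{dist}(\xi_{\mu_n},A(u))\le\varepsilon+\frac{2M}{\gamma}\int\big(\|w-u\|+\delta(\sigma)\big)\,d\mu_n.$$
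The integral tends to $0$ and $\varepsilon$ is arbitrary. In view of (12), $\operatorname{dist}(f_n,A(u))\to0$. $\square$

**Theorem 3.3.** *Let $C$ be a nonempty bounded closed convex subset of a separable reflexive Banach space $V$. Let $A:C\to2^{V^*}$ have bounded range and nonempty compact convex values. The following statements are equivalent.*

- (a) *$A$ is pseudomonotone and stable at every point of $C$.*
- (b) *$A$ is continuously semimonotone.*
- (c) *$A$ is the diagonal of a compact-valued, jointly upper semicontinuous operator $T:V\times C\to2^{V^*}$ that satisfies (C1) for all $v\in V$ and $u\in C$.*

*In (b), the operator $T$ can be chosen bounded on bounded sets and single-valued off the diagonal. In particular, if $A$ is single-valued, then $T$ can be chosen single-valued and jointly continuous.*

*Proof.* Proposition 3.2 gives (a)$\Rightarrow$(b) and the last two assertions. Monotonicity of $T(\cdot,u)$ implies (C1), so (b)$\Rightarrow$(c). Proposition 3.1 gives (c)$\Rightarrow$(a). $\square$

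The conditions of [10] involve only separate continuity, and only points of $C\times C$. They lead to a pointwise criterion. For single-valued $A$ and distinct $u,v\in C$, put
$$\rho(v,u)=\frac{\big(g(v,u)-\langle Av,v-u\rangle\big)^+}{\|v-u\|}.$$

**Theorem 3.4.** *Let $V$ and $C$ be as in Theorem 3.3. Let $A:C\to V^*$ be bounded, pseudomonotone and norm continuous on segments. Then $A$ is the diagonal of an operator $T:C\times C\to2^{V^*}$ satisfying (C1) and (C6)–(C8) if and only if*
$$\rho(v,u_n)\to0\quad\text{whenever } v\in C,\ u_n\in C\setminus\{v\}\text{ and }u_n\rightharpoonup v. \tag{13}$$
*In this case $T$ can be chosen single-valued. The necessity of (13) does not use (C6).*

*Proof.* If $T$ exists, Lemma 2.4 gives $\rho(v,u)\le\max_{f\in T(v,u)}\|f-Av\|$. By (C7), this implies (13).

Conversely, suppose that (13) holds. Since defects are nonnegative, $\rho\le2M$. For $u\ne v$ define
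$$\rho_1(v,u)=\sup\{\rho(v,y):y\in C,\ 0<|y-v|<2|u-v|\},$$
$$\rho_2(v,u)=\frac{\langle T_0(v,u)-Av,v-u\rangle^+}{|v-u|},$$
$$\tau(v,u)=\min\{\rho_1(v,u),\rho_2(v,u)\}+|v-u|.$$
On $C\setminus\{v\}$, the function $\rho_1(v,\cdot)$ is lower semicontinuous, and $\rho_2(v,\cdot)$ is continuous by Proposition 3.2(iii). Clearly $\rho_1\ge\rho$. Lemma 2.4, applied to $T_0(v,\cdot)$, and the inequality $|v-u|\le\|v-u\|$ give $\rho_2\ge\rho$. So $\tau(v,\cdot)$ is lower semicontinuous and $\tau>\rho$.

Fix $v\in C$. For each $u\in C\setminus\{v\}$, a suitable multiple $\eta$ of $J(v-u)$ satisfies
$$\|\eta\|<\tau(v,u),\qquad\langle Av+\eta,v-u\rangle>g(v,u). \tag{14}$$
For a fixed $\eta$, conditions (14) define an open set of points $u$. For a fixed $u$, they define a convex set of functionals $\eta$. A locally finite partition of unity on the metrizable space $C\setminus\{v\}$ therefore yields a weak-to-norm continuous map $\eta_v$ such that $\eta_v(u)$ satisfies (14) for every $u\neq v$.

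Put $\eta_v(v)=0$ and $T(v,u)=Av+\eta_v(u)$. Then (C8) is trivial and (C1) follows from (14). By (13), $\rho_1(v,u)\to0$ as $u\rightharpoonup v$, so $\eta_v$ is also continuous at $v$. This gives (C7).

To check (C6), let $h=v-u\ne0$ and $v_t=u+th$. As $t\downarrow0$, we have $Av_t\to Au$, and $T_0(v_t,u)\rightharpoonup Au$ by Proposition 3.2(iv). Hence
$$\rho_2(v_t,u)=\langle T_0(v_t,u)-Av_t,h\rangle^+/|h|\to0.$$
It follows that $\eta_{v_t}(u)\to0$, and so $T(v_t,u)\to Au$. $\square$

**Remark 3.5.** The operators $T(\cdot,u)$ in Theorem 3.3 cannot always be gradients of convex functions. This explains the skew-symmetric bilinear term in $\Phi_{v,u}$.

Indeed, let $A$ be a skew-adjoint linear isometry of $\ell^2$, restricted to the unit ball, and let $(e_n)$ be the usual basis. Then $A$ is continuously semimonotone, with $T(v,u)=Av$. Suppose that some jointly continuous $T$ with diagonal $A$ is cyclically monotone in the first variable. Applying cyclic monotonicity of $T(\cdot,e_n)$ to the points $e_n$, $tAe_n$, $0$, we get
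$$t\le t\,\|T(tAe_n,e_n)\|+\|T(0,e_n)\|\qquad(t>0).$$
Since $T(0,e_n)\to0$, we can choose $t_n\to0$ with $\|T(0,e_n)\|/t_n\to0$. But $T(t_nAe_n,e_n)\to0$ as well, which is a contradiction.

## 4. Operators of class $(S)_+$ and smooth pseudomonotone operators

In this section $A$ is single-valued. It is of *class $(S)_+$* iff $y_n\rightharpoonup y$ and $\limsup_n\langle Ay_n,y_n-y\rangle\le0$ imply $y_n\to y$. For instance, the operator of Example 1.2 is continuous and bounded on bounded sets, and it is of class $(S)_+$ by the Rellich theorem.

**Theorem 4.1.** *Let $C$ be a nonempty bounded closed convex subset of a separable reflexive Banach space $V$. An operator $A:C\to V^*$ is continuously semimonotone in each of the following cases:*

- (i) *$A$ is bounded, norm continuous and of class $(S)_+$;*
- (ii) *$A$ is the restriction of a pseudomonotone operator on $V$ whose Fréchet derivative exists and is uniformly continuous on bounded sets.*

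*Proof.* In both cases $A$ is bounded and pseudomonotone on $C$. By Theorem 3.3, it remains to prove stability. Suppose that $\sigma_n=(w_n,\xi_n,a_n)\in\Sigma$ satisfy
$$\|w_n-u\|\to0,\qquad\delta(\sigma_n)\to0,\qquad\|\xi_n-Au\|>c>0.$$
Let $(y_{n,m},Ay_{n,m})_m$ be a generating sequence of $\sigma_n$.

(i) The norm is weakly lower semicontinuous. Hence, for large $m=m(n)$, the point $z_n=y_{n,m(n)}$ satisfies $\|Az_n-Au\|>c$, $|z_n-w_n|<1/n$ and
$$\langle Az_n,z_n-u\rangle\le\delta(\sigma_n)+M\|w_n-u\|+1/n.$$
Then $z_n\rightharpoonup u$, and the $(S)_+$ property gives $z_n\to u$. This contradicts the continuity of $A$.

(ii) We also write $A$ for the operator on $V$. Every cluster point of $(\sigma_n)$ has first coordinate $u$ and defect $0$. Therefore $\xi_n\rightharpoonup Au$.

Choose unit vectors $h_n'$ with $\langle\xi_n-Au,h_n'\rangle>c$. Passing to a subsequence, assume that $h_n'\rightharpoonup h'$, and put $h_n=h_n'-h'$. Then
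$$h_n\rightharpoonup0,\qquad\|h_n\|\le2,\qquad\liminf_n\langle\xi_n,h_n\rangle\ge c.$$
By the assumption on the derivative, there is a function $\vartheta$, with $\vartheta(t)\to0$ as $t\downarrow0$, such that
$$\|A(y-th)-Ay\|\le\vartheta(t),\qquad\|A(y+th)+A(y-th)-2Ay\|\le t\vartheta(t)$$
for $y\in C$, $\|h\|\le2$ and $0<t\le1$. Fix $t\in\,]0,1]$ with $(D+2)\vartheta(t)<c$.

Apply (3), on a larger ball, to $y_{n,m}+th_n\rightharpoonup w_n+th_n$. We get
$$\liminf_m\langle A(y_{n,m}+th_n),y_{n,m}-w_n\rangle\ge0.$$
Put $z_{n,m}=y_{n,m}-th_n$. The two estimates involving $\vartheta$ now give
$$\limsup_m\langle Az_{n,m},y_{n,m}-w_n\rangle\le2\delta(\sigma_n)+Dt\vartheta(t),$$
$$\limsup_m\langle Az_{n,m},-th_n\rangle\le-t\langle\xi_n,h_n\rangle+2t\vartheta(t).$$
Moreover, $\langle Az_{n,m},w_n-u\rangle\to0$ as $n\to\infty$, uniformly in $m$. Add these three terms and take $z_n=z_{n,m(n)}$ with $m(n)$ sufficiently large. Then $z_n\rightharpoonup u$ and
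$$\limsup_n\langle Az_n,z_n-u\rangle\le t\big((D+2)\vartheta(t)-c\big)<0.$$
This contradicts (3). $\square$

The uniform continuity of the derivative in (ii) cannot be replaced by continuity together with boundedness on bounded sets.

**Example 4.2.** Let $V=V^*$ be the Hilbert space of square-summable sequences $u=(u_k)_{k\ge1}$ with blocks $u_k=(\alpha_k,y_k)\in\mathbb R\times\ell^2$. Fix a nondecreasing function $\phi\in C^\infty(\mathbb R)$ with $\phi(t)=0$ for $t\le1$ and $\phi(t)=t-1$ for $t\ge2$. Define
$$b_k(\alpha)=4^{-k}+2^{-k}\phi(2^k\alpha),\qquad(Au)_k=\phi(\|y_k\|)\,\big(-1,\ b_k(\alpha_k)\,y_k\big).$$
The block maps vanish at $0$ and are Lipschitz on bounded sets, uniformly in $k$. Near each point of $V$, only finitely many blocks of $Au$ are nonzero. Thus $A$ is of class $C^\infty$ and is Lipschitz on bounded sets.

*The operator $A$ is pseudomonotone.* We have $b_k(\alpha)>0$ and $b_k(\alpha)\ge\alpha-2^{1-k}$. Since $\phi(\|y_k\|)=0$ unless $\|y_k\|>1$, it follows that
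$$\langle(Au)_k,u_k\rangle\ge-2^{1-k}\phi(\|u\|). \tag{15}$$
Let $u^n\rightharpoonup u$, $Au^n\rightharpoonup\xi$ and $\langle Au^n,u^n-u\rangle\to\delta$. After a diagonal extraction, $\|y_k^n\|\to r_k\ge\|y_k\|$ for every $k$. Then
$$\langle(Au^n)_k,u^n_k-u_k\rangle\to\delta_k:=\phi(r_k)\,b_k(\alpha_k)\,(r_k^2-\|y_k\|^2)\ge0.$$
By (15), the blocks with $k>m$ contribute to $\langle Au^n,u^n-u\rangle$ at least
$$-2^{1-m}\phi(\|u^n\|)-\|Au^n\|\Big(\sum_{k>m}\|u_k\|^2\Big)^{1/2}.$$
This bound tends to $0$ as $m\to\infty$, uniformly in $n$. Hence $\delta\ge\sum_k\delta_k\ge0$.

If $\delta=0$, then for each $k$ either $\phi(r_k)=0$ or $r_k=\|y_k\|$. In both cases $\phi(r_k)=\phi(\|y_k\|)$. So $(Au^n)_k\rightharpoonup(Au)_k$ for all $k$, and $\xi=Au$.

*Condition (13) fails* on the closed ball $C$ of radius $3$ about $0$. Let $z^{k,n}\in C$ have $k$-th block $(2^{-k},2e_n)$ and all other blocks zero. As $n\to\infty$, it converges weakly to the point $z^k$ whose only nonzero block is the $k$-th one, equal to $(2^{-k},0)$. Also,
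$$\langle Az^{k,n},z^{k,n}\rangle=-2^{-k}+4^{1-k}.$$
Thus $g(0,z^k)\ge2^{-k}-4^{1-k}$. Since $A0=0$, we get $\rho(0,z^k)\ge1-2^{2-k}$, although $z^k\to0$.

By Theorem 3.4, no operator on $C\times C$ satisfying (C1), (C7) and (C8) has diagonal $A$. In particular, $A$ is not continuously semimonotone on $C$.

**Remark 4.3.** (i) The operator $T$ in Theorem 3.3(b) satisfies (C1) and (C6)–(C8). On bounded closed convex sets, the assumptions that [10, Theorem 4.1] makes on the operator are therefore met by everything in Theorem 4.1 above. Example 4.2 shows that they are not met by all smooth pseudomonotone operators.

(ii) If $A:C\to V^*$ is bounded, continuous and pseudomonotone, then $A+\varepsilon J$ is of class $(S)_+$ for every $\varepsilon>0$. This follows from (3), the inequality $\|y_n\|^2-\|y\|^2\le2\langle Jy_n,y_n-y\rangle$ and the Kadec–Klee property. Hence the continuously semimonotone operators are uniformly dense among the bounded continuous pseudomonotone operators on $C$. By Example 4.2, they need not form a closed set.

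(iii) Unbounded sets $C$ and nonseparable spaces are not treated here. Neither is the intermediate class in which $T(\cdot,u)$ is monotone but $T$ is only separately continuous. For that class, and for $A$ as in Theorem 3.4, stability is sufficient and (13) is necessary. We do not know whether (13) is sufficient.
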